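\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Rc}{\mathcal{R}_c}
\newcommand{\Ham}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{The Value and the Focal Surface of the\\ Target-Attacker-Defender Capture Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the capture game of active target defense, an Attacker seeks point capture of a slower Target as far as possible from a Defender, while the Target and the Defender cooperate to make this distance small. For a planar game with equally fast Attacker and Defender, Garcia, Casbeer, and Pachter stated that the Value is continuously differentiable and is attained by straight flight toward a point of an Apollonius circle. We show that this statement fails for every positive Target speed, and we solve the game in every dimension $n\ge2$ and for every Defender at least as fast as the Attacker. The Value is a weighted distance to a point of a Cartesian oval. The weight is given by one quadrature, which is elementary when the Attacker and the Defender are equally fast. The Apollonius formula holds in the whole capture region if and only if the Defender's speed is at least the sum of the other two speeds. Otherwise it is too large exactly on an explicit open set of states, from which optimal play reaches a focal surface of collinear configurations. For every $\varepsilon>0$, each side is given a sampled state feedback strategy that secures the Value within $\varepsilon$ against all measurable controls of its opponent.
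\end{abstract}

\section{Introduction}
A guidance law for an adversarial engagement is useful only if its performance is guaranteed against every behavior of the opponent. Differential game theory \cite{Isaacs} supplies such guarantees. When the players have simple motion, a candidate solution can often be read off from their dominance regions. Whether the candidate is the Value of the game depends on what happens at the states where it is not differentiable.

For several classes of games the geometric candidate is known to be correct. Dorothy \emph{et al.} \cite{Dorothy} proved that a faster pursuer can force capture arbitrarily close to the initial Apollonius disc, which settles games whose payoff depends continuously on the capture point alone. They also showed how an evader can exploit a pursuer that switches between two aimpoints. Ivanov and Koshkin \cite{Ivanov} proved that a sampled form of Isaacs' geometric method is optimal for guarding a convex set with positive capture radii and pursuers no slower than the evader. On the other hand, in the three-player game of Breakwell and Hagedorn \cite{Breakwell}, straight-line play has to be supplemented by a curved singular phase.

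This paper concerns the Target-Attacker-Defender (TAD) game, in which an Attacker $A$ pursues a Target $T$ and is itself pursued by a Defender $D$. The Game of Kind, and the Game of Degree in the region where $T$ escapes, were studied in \cite{GarciaTAC,Pachter,Liang}. Variants with a fast Defender, in arbitrary dimension, and with a Target confined to a surface appear in \cite{GarciaFast}, \cite{Mammadov}, and \cite{Zhao}, respectively.

In the region $\Rc$ where $A$ wins, the players contest the $D$--$T$ separation at capture. This is the Capture Differential Game (CDG). Its payoff depends on the time of capture as well as on its location, so \cite{Dorothy} does not apply. A geometric solution was proposed in \cite{GarciaACC,GarciaDGA}. The closest work to ours is that of Garcia, Casbeer, and Pachter \cite{Garcia}. Their main theorem \cite[Theorem 2]{Garcia} treats the planar game with equally fast $A$ and $D$. It states that all three players head for one point of the $A$--$T$ Apollonius circle, and that the resulting function is the Value and is a $C^1$ solution of the Hamilton-Jacobi-Isaacs (HJI) equation throughout $\Rc$.

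We correct and extend that theorem. Let the speeds of $T$, $A$, $D$ be $\alpha$, $1$, $\beta$, with $0<\alpha<1\le\beta$, and let the game be played in $\mathbb{R}^n$, $n\ge2$, with point capture. The contributions are the following.
\begin{enumerate}
\item The Value is obtained at every state. It is verified by constructing $\varepsilon$-optimal sampled feedback strategies for both sides. In $\Rc$ the Attacker's strategy forces capture in finite time without interception.
\item The states at which the Apollonius formula is the Value are determined exactly. They fill $\Rc$ if and only if $\beta\ge1+\alpha$, and the same condition is necessary and sufficient for the Value to be $C^1$ in $\Rc$.
\item For $\beta<1+\alpha$ the game has a focal surface, which is described together with its tributary trajectories. For $\beta=1$, the case of \cite{Garcia}, the weight that defines the Value is elementary, and the Apollonius formula exceeds the Value by an unbounded factor.
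\end{enumerate}
The notion of a focal surface, reached tangentially by optimal trajectories, is classical \cite{Merz,Lewin}, as is the use of sampled strategies \cite{KS}. To our knowledge, the focal surface of the CDG and the Value that it produces have not been found before.

Section \ref{sec:game} formulates the game. Section \ref{sec:main} constructs and verifies the Value. Section \ref{sec:focal} describes optimal play and the focal surface. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{The TAD Differential Game}\label{sec:game}

\subsection{Dynamics and termination}
Throughout the paper, $n\ge2$ and $0<\alpha<1\le\beta$. The state is $\x=(x_A,x_T,x_D)\in\mathbb{R}^{3n}$, and
\[
\dot x_A=u_A,\quad \dot x_T=u_T,\quad \dot x_D=u_D,\qquad |u_A|\le1,\quad |u_T|\le\alpha,\quad |u_D|\le\beta,
\]
with measurable controls. All strategies constructed below use full speed, so the results also hold in the constant-speed model of \cite{Garcia}. The game starts at $t=0$ and ends at the first time $t_f$ at which $x_A=x_T$ (capture) or $x_A=x_D$ (interception).

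Let $\rho=|x_T-x_A|$. For $\rho>0$ define the smooth functions
\[
e_1=\frac{x_T-x_A}{\rho},\qquad X=\frac{\langle x_D-x_A,e_1\rangle}{\rho},\qquad P=\frac{x_D-x_A}{\rho}-Xe_1 .
\]
Write $P=Ye_2$ with $Y=|P|$ and $e_2$ a unit vector orthogonal to $e_1$. At collinear states, where $Y=0$, the vector $e_2$ is chosen arbitrarily. We identify a complex number $z$ with the vector $(\re z)e_1+(\im z)e_2$. The shape of the configuration is then
\[
\zeta=X+iY\in\mathbb{C}_+:=\{\im z\ge0\}.
\]
It is the position of $D$ when $A$ is placed at $0$ and $T$ at $1$. Gradients of real functions on $\mathbb{C}$ are written as complex numbers.

\subsection{Game of Kind}
Define
\[
B(z)=|1-z|-\alpha|z|-\beta,\qquad \Omega=\{z\in\mathbb{C}:B(z)\le0\},\qquad Z=\mathbb{C}_+\setminus\Omega .
\]
The set $\Omega$ is compact, is symmetric about the real axis, and contains $0$. Its boundary is a Cartesian oval. The capture region is
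\[
\Rc=\{\rho>0,\ \zeta\in Z\}=\{\rho>0,\ |x_D-x_T|>\alpha|x_D-x_A|+\beta\rho\}.
\]
The geometric candidate for the Value, which we call the Apollonius formula, is
\begin{equation}\label{eq:Vg}
V_g(\x)=\min\big\{|I-x_D|-\beta|I-x_A| \;:\; |I-x_T|=\alpha|I-x_A|\big\}.
\end{equation}
The function in \cite[Theorem 2]{Garcia} is the expression minimized in \eqref{eq:Vg}, with $\beta=1$, evaluated at a point of the Apollonius circle. It is therefore at least $V_g$, whichever root of the equations in \cite{Garcia} is selected.

\begin{lemma}\label{lem:Vg}
For $\rho>0$, $\max\{V_g,0\}=\rho\dist(\zeta,\Omega)$. In particular, $\Rc=\{\rho>0,\ V_g>0\}$.
\end{lemma}

\textit{Proof}. Rotating $I$ about the line $AT$ shows that the minimum in \eqref{eq:Vg} is attained in the plane of $e_1,e_2$. After scaling by $\rho$, the constraint reads $|1-1/I|=\alpha$. It suffices to show that $\Omega$ is the union of the discs $\{z:|z-I|\le\beta|I|\}$ over these $I$. A point $z$ lies in this union exactly when
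\[
\beta\ge\min_I|z/I-1|=\big||z-1|-\alpha|z|\big| .
\]
Since $\alpha|z|-|z-1|\le\alpha<\beta$, this is equivalent to $B(z)\le0$. $\square$

For $\beta=1$ the lemma says that $\x\in\Rc$ when the whole Apollonius circle is closer to $A$ than to $D$. This is the known capture region \cite{GarciaTAC,Garcia}.

\subsection{The Game of Degree}
The Attacker maximizes, and the $T/D$ team minimizes, the payoff
\[
J=\begin{cases}|x_D(t_f)-x_T(t_f)|&\text{if the game ends by capture,}\\ 0&\text{if it ends by interception or never ends.}\end{cases}
\]

A discontinuous feedback need not generate a trajectory, so we use sampled strategies in the manner of \cite{KS}. A \emph{sampled feedback strategy} consists of a feedback $u(\x)$ and a holding time $\Delta(t,\x)$ that is bounded away from zero on compact subsets of $[0,\infty)\times\{\rho>0\}$. Starting from $t_0=0$, the velocity $u(\x(t_j))$ is held until $t_{j+1}=t_j+\Delta(t_j,\x(t_j))$. Since speeds are bounded, the instants $t_j$ can accumulate only at capture. The opponent's control is never observed.

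A number $V(\x_0)$ is the \emph{Value} at $\x_0$ if, for every $\varepsilon>0$, the Attacker has a sampled feedback strategy that gives $J\ge V(\x_0)-\varepsilon$ against all measurable controls of the team, and the team has one that gives $J\le V(\x_0)+\varepsilon$ against all measurable controls of the Attacker. These guarantees hold even against an opponent who knows the strategy in advance.

\section{The Value and the Strategies in $\Rc$}\label{sec:main}
For a co-state $\lambda=(\lambda_A,\lambda_T,\lambda_D)$, the Hamiltonian is
\[
\Ham(\lambda)=\max_{u_A}\min_{u_T,u_D}\langle\lambda,\dot\x\rangle=|\lambda_A|-\alpha|\lambda_T|-\beta|\lambda_D| .
\]
For $q,z\in\mathbb{C}$ define the co-state
\begin{equation}\label{eq:Lambda}
\Lambda(q,z)=\big(-q(1-\bar z),\,-q\bar z,\,q\big),\qquad\text{so that}\qquad \Ham(\Lambda(q,z))=|q|\,B(z).
\end{equation}
Thus points of the oval give zeros of the Hamiltonian. We shall assign to each $\zeta\in Z$ a point of the oval and a weight.

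\subsection{The oval}
Parametrized by $r=|z|$, the set $\{B=0\}\cap\mathbb{C}_+$ consists of the points
\[
w(r)=\xi(r)+i\eta(r),\qquad \xi=\tfrac12\big(1+r^2-(\beta+\alpha r)^2\big),\qquad \eta=\sqrt{r^2-\xi^2},
\]
for $r_0\le r\le r_2$. Here and below,
\[
r_0=\frac{\beta-1}{1-\alpha},\qquad r_1=\max\Big\{r_0,\frac{\alpha\beta}{1-\alpha^2}\Big\},\qquad r_2=\frac{\beta+1}{1-\alpha}.
\]
We have $w(r_0)=-r_0$ and $\xi'=(1-\alpha^2)r-\alpha\beta$. Moreover, $r_0<r_1$ if and only if $\beta<1+\alpha$.

For positive $r\in[r_0,r_2]$ we use the quadratic function
\begin{equation}\label{eq:Q}
\begin{split}
Q_r(z)&=|1-z|^2-(\beta+\alpha|z|)^2-\frac{\alpha\beta}{r}(|z|-r)^2\\
&=\frac{\xi'(r)}{r}|z|^2-2\re z+1-\beta(\beta+\alpha r).
\end{split}
\end{equation}
(A related description of a convex Cartesian oval by tangent discs is used in \cite[Lemma 3.3]{Ivanov}.) Put $N(r)=\nabla B(w(r))$, so that $|N|\ge1-\alpha$. The two forms in \eqref{eq:Q} give
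\begin{equation}\label{eq:Qprop}
Q_r\le0\ \text{on }\Omega,\qquad Q_r(w)=0,\qquad \tfrac12\nabla Q_r(w)=(\beta+\alpha r)N=\frac{\xi'w}{r}-1 .
\end{equation}

The Apollonius formula will turn out to fail exactly on
\begin{equation}\label{eq:G}
G=\{\zeta\in Z:\ \re\zeta<0,\ \im\zeta<\eta(r_1)\}.
\end{equation}
In these configurations $D$ is behind $A$ and less than $\eta(r_1)\rho$ away from the line $AT$. If $\beta\ge1+\alpha$, then $\eta(r_1)=0$ and $G$ is empty.

\subsection{A family of arcs and a weight}
Assume for now that $\beta<1+\alpha$. On $(r_0,r_1)$ we have
\[
-\alpha<\xi'<0,\qquad \xi<0,\qquad \eta\eta'=r-\xi\xi'\ge(1-\alpha)r>0 .
\]
So $w(r)$ moves up and to the left as $r$ increases. For $z=X+iY$ with $X<0$,
\[
\partial_XB=-\frac{1+|X|}{|1-z|}+\alpha\frac{|X|}{|z|}<0,
\]
because $t/\sqrt{t^2+Y^2}$ is nondecreasing in $t>0$. It follows that
\[
G=\{w(r)-t:\ r_0\le r<r_1,\ t>0\},
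\]
and that the boundary of $G$ relative to $Z$ is the half-line $L=\{w(r_1)-t:t>0\}$. It also follows that
\begin{equation}\label{eq:downleft}
r_0\le r<r_1,\quad \re z<\xi(r),\quad 0\le\im z\le\eta(r)\quad\Longrightarrow\quad z\in G .
\end{equation}

Let $S=\eta|w'|$. Since $r\xi'-2\xi=\beta(\beta+\alpha r)-1$,
\begin{equation}\label{eq:S}
S^2=\eta^2\xi'^2+(r-\xi\xi')^2=r^2+r\xi'\big(\beta(\beta+\alpha r)-1\big)=r(\beta+\alpha r)(\alpha+\beta\xi').
\end{equation}
For $r_0<r<r_1$ define
\begin{equation}\label{eq:kgc}
k(r)=-\frac{r+S}{\xi'},\qquad g(r)=\frac{\xi'^2}{2(S+r-\xi\xi')},\qquad c(r)=\exp\Big(-\int_r^{r_1}g(t)\,dt\Big).
\end{equation}
Then $0<c<1$, $c'=gc$, and $c\to1$ as $r\to r_1$. If $\beta>1$, then $g$ is continuous at $r_0$, and \eqref{eq:kgc} also defines $c(r_0)>0$. From \eqref{eq:S} and \eqref{eq:kgc},
\begin{equation}\label{eq:g}
g=\frac{|w'|-\eta'}{2\eta}=\frac{-\xi'}{2(k+\xi)} .
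\end{equation}

By \eqref{eq:Q} and \eqref{eq:S}, $Q_r(-k(r))=0$. Differentiating this identity, and noting that $k>r/\alpha>r$, gives
\begin{equation}\label{eq:kprime}
k'=\frac{\alpha\beta(k^2-r^2)}{2rS}>0 .
\end{equation}
Thus $k$ increases to $+\infty$ as $r\to r_1$. Its limit at $r_0$ is
\[
k(r_0)=k_0:=r_0\,\frac{1+\beta-\alpha}{1+\alpha-\beta}.
\]

Let $C_r$ be the circle through $w$ with center $w+w'/(2g)$ and radius $R=|w'|/(2g)$. Its equation is
\begin{equation}\label{eq:circle}
g\,|z-w|^2=\langle w',z-w\rangle .
\end{equation}
It meets the oval orthogonally at $w$. By \eqref{eq:g} its center is $-k+iR$, so it touches the real axis at $-k$. The point $w$ lies in its lower right quarter. Let $\Gamma_r$ be the arc of that quarter from $w$ (excluded) to $-k$:
\[
\Gamma_r=\{X_r(Y)+iY:\ 0\le Y<\eta(r)\},\qquad X_r(Y)=-k+\sqrt{Y(2R-Y)} .
\]
Put $\Gamma_{r_0}=[-k_0,-r_0)$, which is empty when $\beta=1$. Finally, let $F$ be the real ray $(-\infty,-k_0)$.

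If $\beta\ge1+\alpha$, there are no arcs and we put $F=L=\emptyset$. In all cases we put $c(r)=1$ for $r\ge r_1$.

\begin{lemma}\label{lem:index}
The sets $\Gamma_r$, $r_0\le r<r_1$, partition $G$. Each $\zeta\in Z\setminus G$ has a unique nearest point $w(r)$ in $\Omega$. This point has $r\ge r_1$ and is also the projection of $\zeta$ onto the convex hull of $\Omega$. Define $r(\zeta)$ on $G$ by $\zeta\in\Gamma_{r(\zeta)}$, and on $Z\setminus G$ as the parameter of the nearest point. Then $r(\zeta)$ is positive and continuous on $Z$, and smooth on $G\cap\{\im\zeta>0\}$.
\end{lemma}

\textit{Proof}. By \eqref{eq:downleft}, $\Gamma_r\subset G$. For $r_0<r<r_1$ and $0\le Y\le\eta(r)$,
\[
\partial_rX_r(Y)=-k'+R'\sqrt{Y/(2R-Y)},
\]
which is monotone in $Y$. At $Y=0$ it is negative by \eqref{eq:kprime}. At $Y=\eta$ we have $\partial_YX_r=-\eta'/\xi'$, so differentiating $X_r(\eta(r))=\xi(r)$ gives $\partial_rX_r=|w'|^2/\xi'<0$. Hence $\partial_rX_r<0$ along the whole arc.

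Fix $Y\in[0,\eta(r_1))$ and let $r_Y\in[r_0,r_1)$ satisfy $\eta(r_Y)=Y$. As $r\downarrow r_Y$, $X_r(Y)$ tends to $\xi(r_Y)$ if $Y>0$, and to $-k_0$ if $Y=0$. As $r\uparrow r_1$, concavity in $Y$ gives
\[
X_r(Y)\le\xi+(\eta-Y)\eta'/\xi'\to-\infty .
\]
So each horizontal half-line of $G$ is covered exactly once. The smoothness claim follows from the implicit function theorem.

Now let $\zeta\in Z\setminus G$. By symmetry it has a nearest point $w(r)$ of $\Omega$ in $\mathbb{C}_+$. If $r>0$, then $\zeta-w$ is a positive multiple of $N$. If $r_0<r<r_1$, both components of $N$ are negative by \eqref{eq:Qprop}, and \eqref{eq:downleft} gives the contradiction $\zeta\in G$. If $r=r_0<r_1$, then $w=-r_0$ is the leftmost point of the disc with $I=1/(1-\alpha)$ in the proof of Lemma \ref{lem:Vg}. That disc lies in $\Omega$, so $\zeta$ is real and less than $-r_0$, and again $\zeta\in G$.

Therefore $r\ge r_1>0$ and $\xi'(r)\ge0$. The set $\{Q_r\le0\}$ is then a disc or a half-plane that contains $\Omega$ and has outer normal $N$ at $w$. Hence $w$ is the projection of $\zeta$ onto the convex hull of $\Omega$. In particular it is unique and depends continuously on $\zeta\in Z\setminus G$. If $G$ is empty, the proof is complete.

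Otherwise $N(r_1)$ is a negative real number, so $r(\zeta)=r_1$ on $L$. Thus $\max\{r(\zeta),r_1\}$ is continuous on $Z$. For $r_0<r<r_1$, the set
\[
\{r(\zeta)\le r\}=Z\cap\{Y\le\eta(r),\ X_r(Y)\le X\le0\}
\]
is closed in $Z$. The set $\{r(\zeta)<r\}$ is given by the corresponding strict inequalities and is open in $Z$. So $\min\{r(\zeta),r_1\}$ is continuous too. $\square$

\subsection{Main result}
For $\zeta\in Z$, evaluate $w$ and $c$ at $r=r(\zeta)$ and set
\[
v(\zeta)=c\,|\zeta-w|,\qquad m=\frac{w-\zeta}{|w-\zeta|},\qquad p(\zeta)=-c\,m,\qquad \lambda(\x)=\Lambda(p,w).
\]
By \eqref{eq:Lambda}, $\Ham(\lambda(\x))=0$. The velocities that attain the maximum and the minimum in $\Ham(\lambda(\x))$ are
\begin{equation}\label{eq:feedback}
u_A^*=m\,\frac{1-\bar w}{|1-w|},\qquad u_T^*=-\alpha\,m\,\frac{\bar w}{|w|},\qquad u_D^*=\beta\,m .
\end{equation}

\begin{theorem}\label{th:main}
Let $n\ge2$ and $0<\alpha<1\le\beta$.
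\begin{enumerate}
\item[(i)] The game has a Value at every state with $\rho>0$. The Value is zero outside $\Rc$, and in $\Rc$ it is
\begin{equation}\label{eq:V}
V(\x)=\rho\,c\big(r(\zeta)\big)\,\big|\zeta-w\big(r(\zeta)\big)\big|>0 .
\end{equation}
\item[(ii)] In $\Rc$, $V=V_g$ if $\zeta\notin G$, and $V<V_g$ if $\zeta\in G$.
\item[(iii)] In $\Rc$, $V$ is locally Lipschitz, and it fails to be differentiable exactly on $\mathcal{F}=\{\x:\zeta\in F\}$. At all other states of $\Rc$, $\nabla V=\lambda$ and the HJI equation $\Ham(\nabla V)=0$ holds.
\item[(iv)] The following are equivalent: $V=V_g$ throughout $\Rc$; $V$ is $C^1$ in $\Rc$; $\beta\ge1+\alpha$.
\end{enumerate}
\end{theorem}

\textit{Proof}. Let $V$ denote the function \eqref{eq:V}, extended by zero to the rest of $\{\rho>0\}$. Steps 1 and 2 prove (ii)--(iv) for this function. Steps 3--5 show that it is the Value.

\textit{Step 1: properties of $v$.} By Lemma \ref{lem:index}, $v$ and $p$ are continuous on $Z$. For $r_0<r<r_1$ and fixed $\zeta\in\Gamma_r$, equation \eqref{eq:circle} gives
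\[
\partial_r\log\big(c(r)|\zeta-w(r)|\big)=g-\frac{\langle w',\zeta-w\rangle}{|\zeta-w|^2}=0 .
\]
Hence $\nabla v=p$ on $G\cap\{\im\zeta>0\}$. On $Z\setminus G$, $v$ is the distance to the convex hull of $\Omega$, whose gradient is $p$. By continuity, $\nabla v=p$ also holds across $L$ and up to the real axis. So $v$ is $C^1$ on $Z$, with one-sided derivatives on that axis. We need four further facts.

(a) \emph{The segment $(w,\zeta]$ lies in $Z$.} On $G$ this follows from \eqref{eq:downleft}. Elsewhere it holds because $w$ is the nearest point of $\Omega$.

(b) \emph{For real $\zeta\in Z$, $\im p<0$ if $\zeta\in F$, and $\im p=0$ otherwise.} On $F$ we have $\eta>0$. On $\Gamma_{r_0}$ we have $w=-r_0$. Outside $G$ the unique nearest point is real by symmetry.

(c) \emph{$v\to0$ as $\zeta$ approaches $\Omega$.} This is clear outside $G$. If points $\zeta_j\in G$ converge to a point of $\Omega$, that point is $w(\hat r)$ with $\hat r\in[r_0,r_1]$. Any limit point $r_*$ of $r(\zeta_j)$ satisfies $\eta(r_*)\ge\eta(\hat r)$ and $\xi(r_*)\ge\xi(\hat r)$. Since $\eta$ increases and $\xi$ decreases, $r_*=\hat r$, and so $v(\zeta_j)\to0$. In particular, $V$ is continuous on $\{\rho>0\}$.

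(d) \emph{$v/|\zeta|\to1$ as $|\zeta|\to\infty$.} Indeed $w$ is bounded and $c=1$ outside $G$. In $G$ we have $k(r(\zeta))\ge-\re\zeta\to\infty$, so $r(\zeta)\to r_1$ and $c\to1$.

Outside $G$, $v=\dist(\zeta,\Omega)$. For $\zeta\in G$, integrate $\nabla v$ along the segment from $\zeta$ to a nearest point of $\Omega$ in $\mathbb{C}_+$. On this segment $|\nabla v|=c\le1$, with strict inequality near $\zeta$. By (c), $v(\zeta)<\dist(\zeta,\Omega)$. Lemma \ref{lem:Vg} now gives (ii). Since $0\in\Omega$, we also have $v\le|\zeta|$.

\textit{Step 2: expansion of $V$.} Fix a state and freeze $e_2$. Differentiating the definitions of $X$ and $P$ gives
\begin{equation}\label{eq:dzeta}
\rho\,\big(dX+i\langle e_2,dP\rangle\big)=dx_D-(1-\zeta)\,dx_A-\zeta\,dx_T ,
\end{equation}
where the displacements are projected onto the plane of $e_1,e_2$. Also $\nabla\rho=(-1,1,0)$. So for a constant $q=q_1+iq_2\ne0$ and real $\mu$,
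\begin{equation}\label{eq:grad}
\rho\,\nabla\big(q_1X+q_2\langle e_2,P\rangle\big)=\Lambda(q,\zeta),\qquad
\Lambda(q,\zeta)+\mu\nabla\rho=\Lambda(q,\zeta-\mu/\bar q).
\end{equation}
Since $v/\bar p=\zeta-w$, we have $\Lambda(p,\zeta)+v\nabla\rho=\lambda(\x)$.

For a displacement $\y$, put $\tilde P=P(\x+\y)$ and $E=|\tilde P|-\langle e_2,\tilde P\rangle$. The increment of $Y$ is $\langle e_2,\tilde P-P\rangle+E$. Because $V=\rho v$ and $v$ is $C^1$,
\begin{equation}\label{eq:expand}
V(\x+\y)=V(\x)+\langle\lambda(\x),\y\rangle+\rho\,(\im p)\,E+o(|\y|),
\end{equation}
uniformly for $\x$ in a compact subset of $\Rc$ and in the choice of $e_2$. Moreover,
\begin{equation}\label{eq:E}
0\le E\le2|\tilde P-P|,\qquad\text{and}\qquad E\le\frac{|\tilde P-P|^2}{2Y}\quad\text{if }Y>0 .
\end{equation}
The last bound follows from $|\tilde P|\le(|\tilde P|^2+Y^2)/(2Y)$.

Thus $V$ is locally Lipschitz in $\Rc$, and it is differentiable with gradient $\lambda$ wherever $Y>0$ or $\im p=0$. By (b), the remaining states are those of $\mathcal F$. There, moving $x_D$ by $te_2$ changes $V$ by $|t|\im p+o(t)$, so $V$ is not differentiable. This proves (iii).

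If $\beta\ge1+\alpha$, then $G$ and $F$ are empty. The $e_2$-components of $\lambda$ then tend to zero at collinear states, so $\nabla V$ is continuous. If $\beta<1+\alpha$, both sets are nonempty. This proves (iv).

We also have, uniformly on compact subsets of $\Rc$,
\begin{equation}\label{eq:upper}
V(\x+\y)\le V(\x)+\langle\lambda(\x),\y\rangle+o(|\y|).
\end{equation}
Indeed, if $Y\ge|\y|^{1/2}$, then $E=O(|\y|^{3/2})$. If $Y<|\y|^{1/2}$, then $E=O(|\y|)$, while $\max\{\im p,0\}=o(1)$ by (b) and compactness.

\textit{Step 3: a strict Hamiltonian inequality.} Let $\zeta\in Z$ and $0\le\tau<1$. Let $q=\re p+i\sigma\im p$, where $\sigma=1$ if $\im\zeta>0$, and $\sigma\in[0,1]$ is arbitrary if $\zeta$ is real. We claim that
\begin{equation}\label{eq:key}
\Ham\big(\Lambda(q,\zeta)+\tau v\nabla\rho\big)>0 .
\end{equation}
By \eqref{eq:Lambda} and \eqref{eq:grad}, it suffices to show that $q\ne0$ and $\zeta-\tau v/\bar q\notin\Omega$. If $q=p$, this point is $\zeta+\tau(w-\zeta)$, and (a) applies.

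If $q\neq p$, then (b) gives $\zeta=-k(r)$ with $r_0<r<r_1$, and $\re q=\re p<0$. Since $\zeta$ is real and $Q_r(\zeta)=0$, there is a real number $a$ with
\[
Q_r(\zeta+z)=a\re z+(\xi'/r)|z|^2\quad\text{for all }z.
\]
Therefore
\[
|q|^2Q_r(\zeta-\tau v/\bar q)=-a\tau v\re p+(\xi'/r)\tau^2v^2 .
\]
The right side does not depend on $\sigma$. For $\sigma=\tau=1$ the left side is $|p|^2Q_r(w)=0$. Hence $av\re p=(\xi'/r)v^2$, and
\[
|q|^2Q_r(\zeta-\tau v/\bar q)=-(\xi'/r)\,v^2\,\tau(1-\tau).
\]
This is positive for $0<\tau<1$, so the point is outside $\Omega$ by \eqref{eq:Qprop}. For $\tau=0$ the point is $\zeta$ itself. This proves \eqref{eq:key}.

\textit{Step 4: the team's strategy.} Fix $\x_0$ and $\varepsilon>0$. Put $b=V(\x_0)+\varepsilon$ and $\hat V=\max\{V,b\}$. The team uses $(u_T^*,u_D^*)$ from \eqref{eq:feedback} in $\Rc$, and any fixed full-speed velocities elsewhere. Let $\Delta(t,\x)$ be the largest $\Delta\le\min\{1,\rho/4\}$ such that holding these velocities from $\x$ gives
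\begin{equation}\label{eq:teamstep}
\hat V(\x(t+\theta))\le\hat V(\x)+\varepsilon\,\theta\exp(-t-1),\qquad 0\le\theta\le\Delta,
\end{equation}
for every control of the Attacker.

We check that $\Delta$ is bounded away from zero on a compact subset of $[0,\infty)\times\{\rho>0\}$. The states of this set with $V\ge b/2$ form a compact subset of $\Rc$. From such a state, the displacement $\y$ during time $\theta$ satisfies $\langle\lambda,\y\rangle\le\theta\,\Ham(\lambda)=0$, and \eqref{eq:upper} gives \eqref{eq:teamstep} for uniformly small $\theta$. From the states with $V\le b/2$, uniform continuity keeps $V\le b$ for a uniformly positive time.

Summing \eqref{eq:teamstep} over the sampling intervals shows that
\[
V\le b+\varepsilon\int_0^\infty\exp(-t)\,dt=V(\x_0)+2\varepsilon
\]
as long as the game lasts. If $J>0$, the game ends by capture with $x_D\ne x_A$. Then $|\zeta|\to\infty$, and by (d), $V=|x_D-x_A|\,v/|\zeta|\to J$. So $J\le V(\x_0)+2\varepsilon$ in every case.

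\textit{Step 5: the Attacker's strategy.} Outside $\Rc$ there is nothing to prove, since $J\ge0$. Let $\x_0\in\Rc$ and $0<\varepsilon<1/4$. The Attacker will follow the gradient of a smoothed version of $V$ that includes a small reward for closing the range, and will finish by pure pursuit. Put
\[
U=\frac{V}{1+\varepsilon\rho},\qquad U_0=U(\x_0),\qquad \tau=\frac1{1+\varepsilon\rho}.
\]
Fix a number $M$ and a set $\mathcal K$ with
\[
M>\max\Big\{|\zeta(\x_0)|,\ \frac{1+\beta}{(1-\alpha)\varepsilon}\Big\},\qquad
\mathcal{K}=\{\x\in\Rc:\ |\zeta|\le M,\ U\ge U_0/2\}.
\]
On $\mathcal K$ we have $U\le v/\varepsilon\le M/\varepsilon$ and $U\le M\rho$. Hence $v\ge\varepsilon U_0/2$ and $\rho\ge U_0/(2M)$ there. By (c), $\zeta$ ranges in a compact set $Z'\subset Z$, and $\tau\le\tau_0$ for some $\tau_0<1$. Let $Z''$ be a compact neighborhood of $Z'$ relative to $Z$.

For $\delta>0$ define
\[
\zeta_\delta=X+i\sqrt{Y^2+\delta^2},\qquad W=\log v(\zeta_\delta)+\log\frac{\rho}{1+\varepsilon\rho}.
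\]
Since $Y^2$ is smooth, for all small $\delta$ the function $W$ is $C^1$ near $\{\x:\zeta\in Z''\}$, and $|W-\log U|\le\varepsilon$ on that set. By \eqref{eq:grad},
\[
\rho\,v(\zeta_\delta)\nabla W=\Lambda(q,\zeta)+\tau v(\zeta_\delta)\nabla\rho,
\]
where $q=\re p(\zeta_\delta)+i\sigma\im p(\zeta_\delta)$ and $\sigma=Y/\sqrt{Y^2+\delta^2}$.

We can fix such a $\delta$, and $\kappa>0$, so that
\begin{equation}\label{eq:margin}
\rho\,\Ham(\nabla W)\ge2\kappa\quad\text{on }\mathcal K .
\end{equation}
Otherwise there are $\delta_j\to0$ and states in $\mathcal K$ at which the left side is at most $1/j$. Along a subsequence, $(\zeta,\sigma,\tau)$ converges in $Z'\times[0,1]\times[0,\tau_0]$. The limit of $\sigma$ is $1$ unless the limit of $\zeta$ is real. Passing to the limit contradicts \eqref{eq:key}.

Next choose $h\in(0,1/2)$ so small that, for $\x\in\mathcal K$ and $|\y|\le(2+\beta)h\rho$,
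\begin{equation}\label{eq:h}
\zeta(\x+\y)\in Z'',\qquad |W(\x+\y)-W(\x)-\langle\nabla W(\x),\y\rangle|\le\kappa h .
\end{equation}
One $h$ serves all of $\mathcal K$. Indeed, $\zeta$ and the first term of $W$ are invariant under translations and dilations, and the states with $x_A=0$, $\rho=1$, $\zeta\in Z'$ form a compact set. The second term of $W$ has Hessian $O(\rho^{-2})$.

The Attacker uses the holding time $h\rho$ and the feedback
\[
u_A=\begin{cases}\nabla_{x_A}W/|\nabla_{x_A}W|&\text{if }\x\in\mathcal K\text{ and }|\zeta|<M,\\ e_1&\text{otherwise.}\end{cases}
\]
The denominator is nonzero by \eqref{eq:margin}. Play starts in the first case. During a step of that case,
\[
\langle\nabla W,\y\rangle\ge h\rho\,\Ham(\nabla W)\ge2\kappa h
\]
for all controls of the team. By \eqref{eq:h}, $W$ increases by at least $\kappa h$. No interception occurs, because $\zeta$ stays in $Z''$ and $0\notin Z''$. By induction, at the end of each such step
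\[
U\ge\exp(-2\varepsilon)\,U_0>U_0/2 .
\]
So the first case applies again unless $|\zeta|\ge M$. Since $W\le\log(M/\varepsilon)+\varepsilon$ on $\mathcal K$, a sampling instant with $|\zeta|\ge M$ is reached after finitely many steps. At that instant the distance $\ell=|x_D-x_A|$ and the range $\rho$ have values $\ell_*$ and $\rho_*$ with
\[
\ell_*\ge M\rho_*,\qquad \ell_*\ge V\ge\exp(-2\varepsilon)\,U_0 .
\]

A step with $u_A=e_1$ replaces $\rho$ by at most $(1-(1-\alpha)h)\rho$ and lowers $\ell$ by at most $(1+\beta)h\rho$. As $M(1-\alpha)\ge1+\beta$, the inequality $\ell\ge M\rho$ persists, and all later steps use $u_A=e_1$. The range tends to zero geometrically, and the total duration of these steps is at most $\rho_*/(1-\alpha)$. During this time $\ell$ drops by at most $(1+\beta)\rho_*/(1-\alpha)\le\varepsilon\ell_*$. Hence $A$ captures $T$ in finite time without being intercepted, and
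\[
J\ge(1-\varepsilon)\ell_*\ge\frac{(1-\varepsilon)\exp(-2\varepsilon)}{1+\varepsilon\rho(\x_0)}\,V(\x_0).
\]
Since $\varepsilon$ is arbitrarily small here and in Step 4, (i) follows. $\square$

When $A$ and $D$ are equally fast, the quadrature in \eqref{eq:kgc} can be carried out.

\begin{corollary}\label{cor:equal}
Let $\beta=1$ and $\nu=(1-\alpha^2)^{-1/2}$. Then $\eta(r_1)=\frac12\alpha\nu^2\sqrt{4-\alpha^2}$, and $\mathcal F$ consists of all collinear states with $A$ strictly between $D$ and $T$. For $0<r<r_1$ put $s=\sqrt{1+\alpha r}\in(1,\nu)$ and
\[
\Phi(s)=\Big(\frac{s-1}{\nu-1}\Big)^{\nu-1}\Big(\frac{\nu+1}{s+1}\Big)^{\nu+1}.
\]
Then
\begin{equation}\label{eq:closed}
k=\frac{\nu(s^2-1)}{\nu-s},\qquad c^2=\frac{\nu^2-1}{2\nu s-1-s^2}\,\Phi(s).
\end{equation}
At a state of $\mathcal F$ with $\ell=|x_D-x_A|=k\rho$,
\begin{equation}\label{eq:axis}
V=\ell\sqrt{\frac{s\,\Phi(s)}{\nu}},\qquad V_g=\ell\sqrt{\frac{1+k}{\nu^2+k}} .
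\end{equation}
In particular, $V_g/V\to\infty$ on $\mathcal F$ as $\ell/\rho\to0$, for every $\alpha\in(0,1)$.
\end{corollary}

\textit{Proof}. Here $r_0=k_0=0$, $r_1=\alpha\nu^2$, and $\xi=-\alpha r+r^2/(2\nu^2)$, which gives the first two assertions. Write $\Pi=2\nu s-1-s^2$. Using $\alpha^2\nu^2=\nu^2-1$ in \eqref{eq:S}--\eqref{eq:g}, we find
\[
\xi'=\frac{s^2-\nu^2}{\alpha\nu^2},\quad S=\frac{rs}{\nu},\quad k=\frac{\alpha\nu r}{\nu-s},\quad
k+\xi=\frac{r(\nu+s)\Pi}{2\alpha\nu^2(\nu-s)},\quad g=\frac{(\nu-s)^2}{r\,\Pi}.
\]
Consequently
\[
\frac{d}{ds}\log c^2=\frac{4s(\nu-s)^2}{(s^2-1)\Pi}=\frac{\nu-1}{s-1}-\frac{\nu+1}{s+1}-\frac{2(\nu-s)}{\Pi}.
\]
Integrating from $s=\nu$, where $c=1$, gives \eqref{eq:closed}.

The chord of $C_r$ from its lowest point $-k$ to $w$ has squared length
\[
2R\eta=\frac Sg=\frac{k^2s\,\Pi}{\nu(\nu^2-1)},
\]
which gives $V$. For $V_g$, minimize $|k+w(t)|^2=k^2-2\alpha kt+(1+k/\nu^2)t^2$ over $t$. The minimum is attained at $t=\alpha k/(1+k/\nu^2)\in(0,r_1)$ and equals $k^2(1+k)/(\nu^2+k)$. Finally, as $k\to0$ we have $s\to1$, so $V/\ell\to0$ while $V_g/\ell\to1/\nu$. $\square$

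\section{Optimal Play and the Focal Surface}\label{sec:focal}
We now describe the motion generated by \eqref{eq:feedback} without sampling. It shows that $\mathcal F$ is a focal surface: optimal trajectories reach it tangentially and then remain on it.

\begin{theorem}\label{th:play}
Let $n\ge2$, $0<\alpha<1\le\beta$, and let $\x_0\in\Rc$ have shape $\zeta_0$.
\begin{enumerate}
\item[(i)] Along any motion in $\Rc$, $V$ is nondecreasing if $A$ uses \eqref{eq:feedback} at almost every instant, and nonincreasing if the team does.
\item[(ii)] There is a planar motion from $\x_0$ along which all three players use \eqref{eq:feedback}, with a common choice of $e_2$. It ends by capture in finite time with $J=V(\x_0)$. If $\zeta_0\notin G$, the three paths are straight. If $\zeta_0\in\Gamma_r$, the paths are straight while $\zeta$ runs along $\Gamma_r$ to $-k(r)$, which it reaches before capture. From then on the players stay collinear and the Defender's path is curved.
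\end{enumerate}
\end{theorem}

\textit{Proof}. At almost every instant the motion is differentiable, and either $P\ne0$ or $P=\dot P=0$. In both cases \eqref{eq:expand} and \eqref{eq:E} give $\dot V=\langle\lambda,\dot\x\rangle$. This is at least $\Ham(\lambda)=0$ if $A$ uses \eqref{eq:feedback}, and at most $0$ if the team does. Since $V$ is locally Lipschitz, (i) follows.

For (ii), fix the plane through the players spanned by the initial $e_1,e_2$, and orient it so that $e_2=ie_1$. The velocities \eqref{eq:feedback} satisfy
\begin{equation}\label{eq:balance}
u_D^*-(1-w)u_A^*-wu_T^*=-mB(w)=0,\qquad u_A^*-u_T^*=-m\bar N .
\end{equation}
With \eqref{eq:dzeta} this gives
\begin{equation}\label{eq:flow}
\rho\,\dot\zeta=(\zeta-w)(u_A^*-u_T^*)=\frac{(\zeta-w)^2}{|\zeta-w|}\,\bar N .
\end{equation}

First keep $w$ and the three velocity vectors at their initial values. By \eqref{eq:balance}, the vector
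\begin{equation}\label{eq:vector}
x_D-x_A-w(x_T-x_A)=(\zeta-w)(x_T-x_A)
\end{equation}
is constant. Hence $\rho|\zeta-w|$ is constant, and $m$ is a fixed direction in space. So the velocities continue to satisfy \eqref{eq:feedback} with the frozen $w$. By \eqref{eq:flow}, $1/(\zeta-w)$ moves at constant velocity in the direction $-\bar N$.

If $\zeta_0\notin G$, then $1/(\zeta_0-w)$ is a positive multiple of $\bar N$. Thus $1/(\zeta-w)$, and with it $\rho$, reaches zero in finite time, while $\zeta$ runs out along the normal ray at $w$. This ray lies in $Z$, and $w$ is the nearest point of $\Omega$ to each of its points. It cannot enter $G$, because it meets $L$ only if it equals $L$. Hence $r(\zeta)$ is constant, and the frozen $w$ is the correct one throughout.

If $\zeta_0\in\Gamma_r$, note that $\Gamma_r$ leaves $w$ in the direction $N$. The map $z\mapsto1/(z-w)$ therefore sends $\Gamma_r$ onto the half-line from $1/(-k-w)$ in the direction $\bar N$. So $\zeta$ stays on $\Gamma_r$ and reaches $-k$ in finite time, with $\rho>0$. At $-k$ the right side of \eqref{eq:flow} is tangent to $\Gamma_r$, and it is a negative real number.

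The last statement holds for every arc. On the collinear states of $\Rc$ with $\zeta=-k\le-k_0$, the feedback therefore defines a continuous vector field that preserves collinearity and increases $k$. We continue along an integral curve of this field. By (i), $V$ is constant, so $\rho=V(\x_0)/v(-k)$. By \eqref{eq:flow},
\[
\dot k=\frac{|\zeta-w|\,|N|}{\rho}\ge\frac{(1-\alpha)\,v(-k)^2}{V(\x_0)} .
\]
Since $v(-k)/k\to1$, $k$ tends to infinity in finite time, and $\rho\to0$.

During this phase the vector \eqref{eq:vector} has derivative $-\dot r\,w'\,(x_T-x_A)$, with $\dot r>0$. Now $w'$ points along a diameter of $C_r$, and the chord $\zeta-w$ is not a diameter. So the vector \eqref{eq:vector} turns, and the Defender's heading turns with it. In both cases, fact (d) of Step 1 gives $J=V(\x_0)$. $\square$

\textit{Remark}. The source of the error in the straight-line solution can be seen for $\beta=1$ at any state of $\mathcal F$. There the nearest points of $\Omega$ form a conjugate pair, so $V_g$ is not differentiable and \eqref{eq:Vg} has two mirror-image aimpoints. Suppose that all players head for one of them. Then $A$ and $T$ move sideways at the same rate. The Defender is farther from the aimpoint and moves sideways more slowly. It is therefore left on the opposite side of the line $AT$, where the mirror aimpoint is strictly better for the team. A check of the HJI equation at points of differentiability does not detect this gain.

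\section{Examples}\label{sec:ex}
\textit{Example 1}. Let $\beta=1$, $\alpha=\sqrt3/2$, $x_A=(0,0)$, $x_T=(2,0)$, and $x_D=(-3,0)$. Then $\nu=2$, $k=3/2$, $s=5/4$, and $\Phi(s)=16/27$. By \eqref{eq:axis},
\[
V=\sqrt{10/3}\approx1.826,\qquad V_g=\sqrt{45/11}\approx2.023 .
\]
The team can hold the payoff below $1.83$ against every control of the Attacker. No Attacker strategy therefore secures the amount stated in \cite[Theorem 2]{Garcia}.

\textit{Example 2}. Take the data of \cite[Example 2]{Garcia}: $\beta=1$, $\alpha=0.5$, $x_T=(6.4,3)$, $x_A=(8,0.5)$, and $x_D=(1.5,-1)$. This state is in $\Rc$, and $\langle x_D-x_A,x_T-x_A\rangle=6.65>0$, so $\zeta\notin G$. Theorems \ref{th:main} and \ref{th:play} confirm that $V=V_g$ and that straight-line play is optimal from this state.

\textit{Example 3}. Let $\alpha=1/2$ and $\beta=6/5$. Then $r_0=2/5$, $r_1=4/5$, $\eta(r_1)\approx0.655$, and $k_0=34/15$. Suppose that $D$ trails $A$ on the line $AT$ at distance $\ell$. The Attacker wins exactly when $\ell/\rho>2/5$. If $2/5<\ell/\rho<34/15$, the three players first fly along their common line. They begin the curved collinear phase when $\ell/\rho$ reaches $34/15$. For the same Target and $\beta\ge3/2$, there is no focal surface and $V=V_g$ in all of $\Rc$.

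\section{Conclusions}\label{sec:con}
The Capture Differential Game with point capture has been solved in every dimension $n\ge2$ for all speeds $0<\alpha<1\le\beta$, with $\varepsilon$-optimal sampled feedback strategies for both sides. In the capture region, the Apollonius formula is the Value exactly when the shape of the configuration lies outside the set $G$ in \eqref{eq:G}. That set is empty if and only if $\beta\ge1+\alpha$. Inside it, the Target and the Defender do strictly better by steering toward a focal surface on which the three players are collinear. Positive capture radii and Defenders slower than the Attacker are not covered by these results.

\end{document}
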